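\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exam}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\Pin}{\mathcal P}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathbb M}
\newcommand{\id}{\mathrm{id}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\allowdisplaybreaks

\title{Weak Complete Quasi-factorization of Relative Entropy\\
Implies Strong Quasi-factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

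\begin{document}
\maketitle

\begin{abstract}
We remove additive errors from quasi-factorization inequalities for quantum
relative entropy. Consider conditional expectations on a finite-dimensional
algebra with a common faithful invariant state. Suppose that, with every
auxiliary system, the relative entropy to their intersection is at most $A$
times a weighted sum of the relative entropies to each of them, plus a defect
$b$. If $b<\ln2$, the inequality holds without defect after multiplying $A$ by a
factor that depends only on $b$. The threshold $\ln 2$ is sharp. For any $b$, it
holds without defect with constant $O(A+(1+b)/\lambda)$, where $\lambda$ is the
spectral gap. Our hypothesis is also necessary, so it determines the optimal
complete quasi-factorization constant up to a large universal factor.
Applications include an uncertainty relation with a dimension-free constant for
bases within $O(1/\ln d)$ of being unbiased, and the tightening of defective
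complete modified logarithmic Sobolev inequalities for GNS-symmetric semigroups.
\end{abstract}

\section{Introduction}

Petz's form of strong subadditivity \cite{Petz91} states that
\[
D(\rho\|\E_1\rho)+D(\rho\|\E_2\rho)\ge D(\rho\|\E\rho)
\]
when the conditional expectations $\E_1,\E_2$ commute and have product $\E$.
Without commutation the inequality needs a correction. Additive corrections are
the easier kind to obtain, since they follow from continuity bounds, one-sided
operator inequalities and variational formulas. They say nothing when the
entropies are small. Exponential decay estimates need a purely multiplicative
correction, known as quasi-factorization or approximate tensorization
\cite{Cesi}. Bardet, Capel and Rouz\'e \cite{BCR} studied both kinds in the
quantum setting, under the names weak and strong.

Our starting point is the following theorem.

\begin{theorem}[LaRacuente \cite{LaR}]\label{thm:old}
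Let $\E\E_j=\E_j\E=\E$ for each $j$. Let $\Psi$ be a convex combination of
products of the conditional expectations $\E_j$, in which $\E_j$ occurs $w_j$
times on average. If
$(1-\zeta)\E\le_{cp}\Psi\le_{cp}(1+\zeta(c-1))\E$, then, with any auxiliary
system,
\[
\sum_jw_jD(\rho\|\E_j\rho)\ge\beta_{c,\zeta}\,D(\rho\|\E\rho),
\qquad \beta_{c,\zeta}=1-O(c\zeta).
\]
\end{theorem}

That paper leaves open what the best constants are. Related order criteria were
proved by Gao and Rouz\'e \cite{GR} and by Gao, Junge, LaRacuente and Li
\cite{GJLL}. They lead to constants of order $(\ln C_{cb})/\lambda$, where
$C_{cb}$ is the complete index of $\E$ and $\lambda$ is a spectral gap. Gao and
Guo \cite{GG} obtained entropy contraction of this order without detailed
balance. Gao and Wang derived quasi-factorization from hypercontractivity, and
from strict entropy contraction of $(\E_1+\E_2)/2$ \cite{GW1}. In the work
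closest to ours \cite{GW2}, they derive complete entropy contraction from a gap
and a conditional $L_2\to L_q$ bound. For primitive KMS-symmetric semigroups,
Capel, P\'erez-Garc\'ia and Scandi \cite[Theorem 7.1]{CPS} remove an entropy
defect by passing through a norm bound.

The model for the norm criteria is Rothaus's lemma \cite{Rothaus}, which removes
the defect from a logarithmic Sobolev inequality for the Dirichlet form of
$\sqrt\rho$. Order and norm hypotheses can, however, be much stronger than the
conclusion; see Example \ref{ex:bases}. We assume only the desired entropy
inequality itself, up to an additive constant.

\subsection{Primary Contributions}

Let $\N\subsetneq\M\subseteq\MM_d$ be unital $*$-algebras. Channels act on
densities, and $\Phi^*$ is the trace adjoint of $\Phi$. We call a channel a
conditional expectation when its adjoint is one. Fix a conditional expectation
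$\E$ to $\N$ that has a faithful invariant density. On $\M\otimes\MM_n$ we write
$\Phi$ for $\Phi\otimes\id$. For positive matrices of any trace we put
$D(\rho\|\omega)=\tr(\rho\ln\rho-\rho\ln\omega-\rho+\omega)$.

A channel $\Phi$ on $\M$ is \emph{compatible} if $\Phi\E=\E\Phi=\E$ and $\Phi$
commutes with conjugation by $\E(1)^{it}$ for all real $t$. The second condition
follows from the first if $\Phi$ is a conditional expectation \cite{Tak} or is
GNS-symmetric. It is automatic if $\E$ is unital or $\M$ is commutative. Given
finitely many compatible channels $\Phi_j$ and weights $w_j>0$, set
\[
F(\rho)=\sum_jw_j\big[D(\rho\|\E\rho)-D(\Phi_j\rho\|\E\rho)\big].
\]
In the main case $\Phi_j=\E_j$, the chain rule gives
$F(\rho)=\sum_jw_jD(\rho\|\E_j\rho)$.

\begin{definition}
Let $A,b\ge0$. The family has \emph{$(A,b)$-weak complete quasi-factorization} if
\begin{equation}\label{eq:weak}
D(\rho\|\E\rho)\le A\,F(\rho)+b\tr\rho
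\end{equation}
for all $n$ and all positive $\rho\in\M\otimes\MM_n$. The optimal strong
constant $\alpha$ is the least $A$ for which this holds with $b=0$.
\end{definition}

For a faithful density $\sigma=\E\sigma$, define the following operators on $\M$
with the Hilbert--Schmidt inner product:
\[
\widetilde\Phi(X)=\Phi(X\sigma^{1/2})\sigma^{-1/2},\qquad
H=\sum_jw_j\big(1-\widetilde\Phi_j^{\,*}\widetilde\Phi_j\big).
\]
The \emph{gap} $\lambda$ is the least eigenvalue of $H$ on $\ker\widetilde\E$.
For conditional expectations it is the best constant in
$\lambda\|x-\E^*x\|_\sigma^2\le\sum_jw_j\|x-\E_j^*x\|_\sigma^2$, where
$\|x\|_\sigma^2=\tr(\sigma x^*x)$.

\begin{theorem}[Removal of a Defect]\label{thm:gap}
If a compatible family has $(A,b)$-weak complete quasi-factorization and gap
$\lambda>0$, then
\[
\frac1\lambda\le\alpha\le5000\,A+22000\,\frac{1+b}{\lambda}.
\]
\end{theorem}

\begin{theorem}[Self-tightening]\label{thm:self}
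If a compatible family has $(A,b)$-weak complete quasi-factorization with
$\kappa=\ln2-b>0$, then
\[
\frac1\lambda\le8000\,A\,\frac{\ln(e/\kappa)}{\kappa},
\qquad
\alpha\le3\cdot10^8\,A\,\frac{\ln(e/\kappa)}{\kappa}.
\]
At $b=\ln2$ there is no bound on $\alpha$ in terms of $A$ alone, even for two
conditional expectations on a qubit. Among compatible families, the order
$\kappa^{-1}\ln(1/\kappa)$ is optimal as $\kappa\to0$.
\end{theorem}

If $\M$ is commutative, both theorems also hold with auxiliary systems omitted
from hypothesis and conclusion.

Let $C$ denote the universal constant that Theorem \ref{thm:self} gives at
$b=1/2$. Densities with $D(\rho\|\E\rho)\le1/2$ satisfy \eqref{eq:weak} trivially
for this $b$. Hence
\begin{equation}\label{eq:char}
\alpha_{\rm far}\le\alpha\le C\alpha_{\rm far},\qquad
\alpha_{\rm far}=\sup\Big\{\frac{D(\rho\|\E\rho)}{F(\rho)}:
D(\rho\|\E\rho)>\tfrac12\Big\},
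\end{equation}
where the supremum runs over densities with arbitrary auxiliary systems. Up to a
universal factor, the optimal constant is thus decided by states far from the
subalgebra.

The choice $A=0$, $b=\ln C_{cb}$ recovers the logarithmic index bound for
compatible families. The hypothesis of Theorem \ref{thm:old} implies ours (Remark
\ref{rem:old}), and so does a defective complete logarithmic Sobolev inequality
for $H$ (Lemma \ref{lem:energy}). In Example \ref{ex:bases} these criteria all
give constants that diverge with the dimension, while ours stays bounded. Two
advantages of the earlier work remain. Theorem \ref{thm:old} approaches strong
subadditivity as $\zeta\to0$, whereas our constants are large. Also, for channels
other than conditional expectations, \cite{GG,GW2} do not need our covariance
condition.

Section \ref{sec:compare} compares a relative entropy with its value after a
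coarse pinching. Section \ref{sec:combine} proves the two theorems. Section
\ref{sec:apps} treats uncertainty relations, semigroups and graphs, and Section
\ref{sec:end} lists open problems. Scalar estimates are in the appendix.

\section{Multiplicative Comparisons of Relative Entropy}\label{sec:compare}

Let $\varphi(\xi,\eta)=\xi\ln(\xi/\eta)-\xi+\eta$. Recall that
$\varphi(\xi,\eta)\ge(\sqrt\xi-\sqrt\eta)^2$. If $\rho=\sum_ar_a\ket a\bra a$ and
$\sigma=\sum_is_i\ket i\bra i$, then
\begin{equation}\label{eq:NS}
D(\rho\|\sigma)=\sum_{a,i}|\langle a|i\rangle|^2\varphi(r_a,s_i).
\end{equation}

\subsection{The Inverse-Weighted Norm}

As in \cite{GR,LaR}, we use the Bogoliubov--Kubo--Mori quadratic form
\[
K_\omega(X)=\int_0^\infty\tr\big(X^*(\omega+r)^{-1}X(\omega+r)^{-1}\big)\,dr
\in[0,\infty],\qquad\omega\ge0 .
\]
The following facts are standard \cite{Lieb,Petz96,GR}. We have
$K_\omega(\omega)=\tr\omega$ and $K_{c\omega}=K_\omega/c$, and $K_\omega$
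decreases as $\omega$ increases. For any channel $\Phi$,
\begin{equation}\label{eq:Kmono}
K_{\Phi\omega}(\Phi X)\le K_\omega(X),\qquad
K_{\omega+\omega'}(X+X')\le K_\omega(X)+K_{\omega'}(X').
\end{equation}
Taylor's formula gives
\begin{equation}\label{eq:taylor}
D(\rho\|\omega)=\int_0^1(1-t)K_{(1-t)\omega+t\rho}(\rho-\omega)\,dt
=\int_0^\infty K_{\omega+s\rho}(\rho-\omega)\frac{ds}{(1+s)^2}.
\end{equation}
Since $K_{\omega+s\rho}$ decreases in $s$, and $(1+s)^{-2}$ is a probability
density bounded by $1$,
\begin{equation}\label{eq:DK}
\tfrac12K_{\omega+\rho}(\rho-\omega)\le D(\rho\|\omega)
\le\int_0^1K_{\omega+s\rho}(\rho-\omega)\,ds\le K_\omega(\rho-\omega).
\end{equation}
Put $J(\rho,\sigma)=K_{\rho+\sigma}(\rho-\sigma)$.

\begin{lemma}\label{lem:triangle}
For faithful densities, $J(\rho,\sigma)\le12D(\rho\|\rho')+6J(\rho',\sigma)$.
\end{lemma}

\begin{proof}
Let $\mu=(\rho+\sigma)/2$. By \eqref{eq:taylor} and the convexity of
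$\omega\mapsto K_\omega$,
\[
D(\rho\|\mu)+D(\sigma\|\mu)\ge K_\mu\big(\tfrac12(\rho-\sigma)\big)
=\tfrac12J(\rho,\sigma).
\]
Replacing $\mu$ by another density $\omega$ increases the left side by
$2D(\mu\|\omega)$. Take $\omega=\Sigma/3$ with $\Sigma=\rho+\rho'+\sigma$, and
put $U=\rho-\rho'$ and $V=\rho'-\sigma$. By \eqref{eq:DK},
\[
\tfrac12J(\rho,\sigma)\le\tfrac13\big[K_\Sigma(2U+V)+K_\Sigma(U+2V)\big]
\le3K_\Sigma(U)+3K_\Sigma(V).
\]
Finally $K_\Sigma(U)\le2D(\rho\|\rho')$ and $K_\Sigma(V)\le J(\rho',\sigma)$.
\end{proof}

\subsection{Relative Entropy under Coarse Pinching}

Fix faithful densities $\rho,\sigma$. For $\theta\in\mathbb R$, let $\Pin_\theta$
be the pinching by the spectral projections of $\ln\sigma$ for the intervals
$(\theta+k-1,\theta+k]$, $k\in\mathbb Z$. Write
\begin{equation}\label{eq:split}
Y=\sqrt\rho-\sqrt\sigma,\quad h=\tr Y^2,\quad
W=Y\sqrt\sigma+\sqrt\sigma\,Y,\quad\text{so that}\quad\rho-\sigma=W+Y^2 .
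\end{equation}
The remainder $Y^2$ is also central in \cite{GW2}. By \eqref{eq:NS},
$h\le D(\rho\|\sigma)$. Moreover $Y^2\le2(\rho+\sigma)$.

\begin{lemma}\label{lem:split}
We have $K_\sigma(W)\le10D(\rho\|\sigma)$ and
$K_{\Pin_\theta(Y^2)}(Y^2)\le75D(\rho\|\sigma)$.
\end{lemma}

\begin{proof}
Abbreviate $D=D(\rho\|\sigma)$. In an eigenbasis of $\sigma$, let
$u_{ij}=|\ln(s_i/s_j)|$ and $R=\sum_{i,j}|Y_{ij}|^2u_{ij}$. Let
$\Pi_v^+=1(\ln\sigma>v+1)$ and $\Pi_v^-=1(\ln\sigma<v-1)$. The matrices $Y$ and
$\sqrt\rho$ agree off the diagonal. Splitting $\sqrt\rho$ spectrally at
$\ln\rho=v$ gives
\begin{align*}
\sum_{i,j}|Y_{ij}|^2(u_{ij}-2)_+
&=2\int_{\mathbb R}\|\Pi^+_v\sqrt\rho\,\Pi^-_v\|_2^2\,dv\\
&\le4\int_{\mathbb R}\Big(\|\Pi^+_v\sqrt\rho\,1(\ln\rho\le v)\|_2^2
+\|\sqrt\rho\,1(\ln\rho>v)\Pi_v^-\|_2^2\Big)dv\\
&=4\sum_{a,i}|\langle a|i\rangle|^2\,r_a\big(|\ln(r_a/s_i)|-1\big)_+ .
\end{align*}
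Now $r(|\ln(r/s)|-1)_+\le\varphi(r,s)$. This is clear for $r\ge s$, and for $r<s$
it follows from $2\ln(s/r)\le s/r$. Therefore $R\le2h+4D\le6D$. The first claim
follows from
\[
K_\sigma(W)=\sum_{i,j}|Y_{ij}|^2u_{ij}\coth(u_{ij}/4)\le4h+R .
\]

For the second claim, take a vector $\psi$ with squared norm $p_k$ in the $k$th
block of $\Pin_\theta$. Let $n(r)=\#\{k:p_k>r\}$. Then
$\sum_kp_k/(p_k+r)=\int_0^\infty n(rs)(1+s)^{-2}ds$. Minkowski's inequality and
$\int_0^\infty s^{-1/2}(1+s)^{-2}ds=\pi/2$ give, for any integer $k_0$,
\begin{align*}
K_{\Pin_\theta(\psi\psi^*)}(\psi\psi^*)
&=\int_0^\infty\Big(\sum_k\frac{p_k}{p_k+r}\Big)^2dr
\le\frac{\pi^2}4\int_0^\infty n(r)^2dr\\
&=\frac{\pi^2}4\sum_{k,l}\min(p_k,p_l)
\le\frac{\pi^2}2\sum_kp_k\,(2|k-k_0|+1).
\end{align*}
In the last step each pair is charged to an index farthest from $k_0$. Apply this
to $\psi=Y\ket j$, with $k_0$ the block of $\ket j$. If $\ket i$ lies in block
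$k$, then $|k-k_0|\le u_{ij}+1$. Summing over $j$ with \eqref{eq:Kmono} gives
$K_{\Pin_\theta(Y^2)}(Y^2)\le\frac{\pi^2}2(2R+3h)\le75D$.
\end{proof}

\begin{prop}\label{prop:pinch}
For every $\theta$,
$D(\rho\|\sigma)\le2D(\Pin_\theta\rho\|\sigma)+64J(\rho,\sigma)$.
\end{prop}

\begin{proof}
Write $\Pin=\Pin_\theta$ and $\omega=(\Pin\rho+\sigma)/2$. Then
$\rho-\omega=(1-\frac12\Pin)(\rho-\sigma)$, and $\Pin$ is an orthogonal
projection for $K_\omega$. Also $\sigma\le2\omega$ and $\Pin(Y^2)\le4\omega$.
Lemma \ref{lem:split} therefore gives
\[
K_\omega(\rho-\omega)\le K_\omega(W+Y^2)
\le(\sqrt{20}+\sqrt{300})^2D(\rho\|\sigma)\le500D(\rho\|\sigma).
\]
Next, $\omega+\rho\ge\frac13(\rho+\sigma)+\frac16\Pin(\rho+\sigma)$, so
\eqref{eq:Kmono} gives
$K_{\omega+\rho}(\rho-\omega)\le(3+\frac32)J(\rho,\sigma)$. Split the integral in
\eqref{eq:DK} at $s=10^{-3}$, and use $\omega+s\rho\ge s(\omega+\rho)$ on the
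upper part. We obtain
\[
D(\rho\|\omega)\le\tfrac12D(\rho\|\sigma)+\tfrac92\ln(1000)J(\rho,\sigma)
\le\tfrac12D(\rho\|\sigma)+32J(\rho,\sigma).
\]
The chain rule gives
$D(\rho\|\sigma)-D(\Pin\rho\|\sigma)=D(\rho\|\Pin\rho)\le D(\rho\|\omega)$, which
finishes the proof.
\end{proof}

\section{Tightening Combinations of Conditional Expectations}\label{sec:combine}

We first record some consequences of compatibility. The adjoint $\Phi^*$ fixes
$\N$ pointwise, so $\Phi^*$ and $\Phi$ are $\N$-bimodule maps. The matrix $\E(1)$
commutes with $\N$, and each faithful $\sigma=\E\sigma$ is the product of $\E(1)$
with a positive element of $\N$. Hence $\Phi$ commutes with
$\Delta(X)=\sigma X\sigma^{-1}$, and $\widetilde\Phi$ does not depend on
$\sigma$. Compatibility and the gap are thus unchanged by auxiliary systems.

We have $\widetilde\Phi^{\,*}(x\sigma^{1/2})=\Phi^*(x)\sigma^{1/2}$. So
$\widetilde\Phi$ is a contraction, $\widetilde\E$ is the orthogonal projection
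onto $\N\sigma^{1/2}$, and $H\widetilde\E=0$. Extend $\Phi$ to $\MM_d$ by first
applying the trace-preserving expectation onto $\M$. By covariance, the extension
has Kraus operators with $\sigma V_k\sigma^{-1}=e^{\gamma_k}V_k$. It follows that
\begin{equation}\label{eq:kraus}
\widetilde\Phi(X)=\sum_ke^{-\gamma_k/2}V_kXV_k^*,\quad
\sum_ke^{-\gamma_k}V_kV_k^*=1,\quad
\sum_k\gamma_kV_k^*V_k=\Phi^*(\ln\sigma)-\ln\sigma .
\end{equation}
The Petz map $\Phi^\dagger(X)=\sum_ke^{-\gamma_k}V_k^*XV_k$ is a channel fixing
$\sigma$, and $\widetilde{\Phi^\dagger}=\widetilde\Phi^{\,*}$.

By the chain rule, the $j$th bracket in $F$ equals
$\delta_j(\rho)=D(\rho\|\sigma)-D(\Phi_j\rho\|\sigma)$ for any faithful
$\sigma=\E\sigma$. Up to a linear term, this is the negative of a conditional
entropy in a Stinespring dilation. Thus $F$ is continuous and convex. It is also
homogeneous, and invariant under conjugation by $\sigma^{it}$ or by a unitary of
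$\N$. For a density $\omega$ we have $F(\rho\otimes\omega)=F(\rho)$.

\subsection{Estimates from the Gap}

In this subsection $\rho$ is a faithful density, $\sigma=\E\rho$, and we use the
notation \eqref{eq:split}. In the next lemma, the first inequality appears in
\cite[Proposition 3.1]{GW2} with a factor $\pi/4$ and without covariance. The
second uses \cite[Lemma 2.2]{GW2}. The third is the iteration of \cite{LaR}, in
the entropy difference form of \cite{GJLL}. We include short proofs.

\begin{lemma}\label{lem:energy}
Let $\Psi^t=\exp\big(-t\sum_jw_j(\id-\Phi_j^\dagger\Phi_j)\big)$. Then
\[
\langle\sqrt\rho,H\sqrt\rho\rangle\le F(\rho),\qquad
\lambda h\le2F(\rho),\qquad D(\rho\|\Psi^t\rho)\le tF(\rho).
\]
\end{lemma}

\begin{proof}
Let $\Phi=\Phi_j$ and $\Phi\rho=\sum_cr'_c\ket c\bra c$. Expanding with
\eqref{eq:kraus} shows that
\[
\delta_j(\rho)=\sum_{k,a,c}|\bra cV_k\ket a|^2\varphi(r_a,e^{-\gamma_k}r'_c)
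\ge2-2\big\langle\sqrt{\Phi\rho},\widetilde\Phi\sqrt\rho\big\rangle
\ge1-\|\widetilde\Phi\sqrt\rho\|_2^2 .
\]
This proves the first inequality.

Write $\sqrt\rho=x\sigma^{1/2}$ and
$Z=\widetilde\E\sqrt\rho=\E^*(x)\sigma^{1/2}$. By \eqref{eq:kraus}, $Z\ge0$. By
the Schwarz inequality, $Z^2\le\sigma^{1/2}\E^*(x^*x)\sigma^{1/2}=\E\rho=\sigma$.
Hence $Z\le\sqrt\sigma$, and
$\tr(\sqrt\rho\sqrt\sigma)=\tr(Z\sqrt\sigma)\ge\tr Z^2$. So
$h\le2\|\sqrt\rho-Z\|_2^2$, and the second inequality follows from the first.

The operator Jensen inequality and \eqref{eq:kraus} give
$\ln\Phi^\dagger\omega\ge\Phi^*(\ln\omega-\ln\sigma)+\ln\sigma$ for a faithful
density $\omega$. Consequently
\[
D(\rho\|\Phi^\dagger\Phi\omega)\le\delta_j(\rho)+D(\Phi\rho\|\Phi\omega)
\le\delta_j(\rho)+D(\rho\|\omega).
\]
Put $w=\sum_jw_j$ and $\Theta=w^{-1}\sum_jw_j\Phi_j^\dagger\Phi_j$. Convexity and
induction give $D(\rho\|\Theta^n\rho)\le nF(\rho)/w$. Average over a Poisson
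variable $n$ with mean $wt$.
\end{proof}

A related estimate for a midpoint entropy, proved differently, is
\cite[Lemma 3.2]{GG}.

\begin{lemma}\label{lem:J}
If $\lambda>0$, then $J(\rho,\sigma)\le288F(\rho)/\lambda+D(\rho\|\sigma)/900$.
\end{lemma}

\begin{proof}
Let $\Psi=\Psi^{6/\lambda}$ and $\rho'=\Psi\rho$. Then
\[
\rho'-\sigma=(\Psi-\E)W+\Psi(Y^2)-\E(Y^2).
\]
We have $K_\sigma(X\sigma^{1/2})=\langle X,\frac{\ln\Delta}{\Delta-1}X\rangle$.
The operator $\widetilde\Psi-\widetilde\E=e^{-6H/\lambda}-\widetilde\E$ commutes
with $\Delta$ and has norm at most $e^{-6}$. Hence
$K_\sigma((\Psi-\E)W)\le e^{-12}K_\sigma(W)$. Furthermore
$\Psi(Y^2)\le2(\rho'+\sigma)$ and $\E(Y^2)\le4\sigma$, and both matrices have
trace $h$. By Lemma \ref{lem:split},
\[
J(\rho',\sigma)\le3\big(10e^{-12}D(\rho\|\sigma)+2h+4h\big).
\]
Lemmas \ref{lem:triangle} and \ref{lem:energy} now give
$J(\rho,\sigma)\le(72+216)F(\rho)/\lambda+180e^{-12}D(\rho\|\sigma)$.
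\end{proof}

\subsection{Densities that Commute with their Expectation}

From now on we assume \eqref{eq:weak}. We apply it to truncations of a density,
in the spirit of the classical truncation method \cite{BCLS}. The difficulty is
that the conditional mass of a truncation is a matrix, whose eigenvalues can lie
on many scales. We treat each scale separately and recombine them by convexity.

Fix a faithful density $\sigma=\E\sigma$. Let $\M_\sigma$ and $\N_\sigma$ consist
of the elements of $\M$ and $\N$ that commute with $\sigma$. Then
$\av x=\tr(\sigma x)$ is a faithful trace on $\M_\sigma$. The equation
$\Phi_j(x\sigma)=T_j(x)\sigma$ defines a unital, positive $\N_\sigma$-bimodule
map $T_j$ on $\M_\sigma$ that preserves this trace. Likewise
$\E(x\sigma)=\E^*(x)\sigma$ with $\E^*x\in\N_\sigma$.

For self-adjoint $x$ and $y=(y_j)$ in $\M_\sigma$ and a scalar function $k$, define
\[
Q[k](x,y)=\sum_jw_j\sum_{\xi,\eta}k(\xi,\eta)\,
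\av{1_\eta(y_j)\,T_j(1_\xi(x))},
\]
where $1_\xi(x)$ is the spectral projection for the eigenvalue $\xi$. The
coefficients are nonnegative, so scalar inequalities between functions $k$ pass
to $Q$. Write $Tx=(T_jx)$. For positive definite $x,y_j$, expansion gives
\begin{equation}\label{eq:Q}
Q[\varphi](x,y)=F(x\sigma)+\sum_jw_jD(T_j(x)\sigma\|y_j\sigma).
\end{equation}
We use the truncated divergence
\[
\varphi_t(\xi,\eta)=\int_0^t\frac{(\xi-\eta)^2}{\xi+e^r\eta}\,dr,\qquad
\varphi_t(0,0)=0,
\]
which is continuous and homogeneous of degree one on $[0,\infty)^2$.

\begin{lemma}[Compression]\label{lem:compress}
Let $x,y_j\in\M_\sigma$ be positive, and let $q_i\in\N_\sigma$ be mutually
orthogonal projections. Suppose $u_i\ge t\ge1$ and $x\le e^{u_i}$ for each $i$.
Put $z_i=q_ixq_i+e^{-u_i}q_i$. Then
\[
\sum_i\frac{F(z_i\sigma)}{u_i}\le\frac3t\,Q[\varphi_t](x,y).
\]
\end{lemma}

\begin{proof}
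By the bimodule property, adding $e^{-u_i}(1-q_i)$ to $z_i$ does not change
$F(z_i\sigma)$. So \eqref{eq:Q} and Lemma \ref{lem:scalar}(a) give
\[
F(z_i\sigma)\le Q[\varphi](q_ixq_i+e^{-u_i},\,q_iyq_i+e^{-u_i})
\le\frac{3u_i}t\,Q[\varphi_t](q_ixq_i,q_iyq_i).
\]
For positive definite arguments, the $j$th term of $Q[\varphi_t](x,y)$ is
\[
w_j\sum_k\int_0^t\big\langle Z_k,(R_x+e^rL_{y_j})^{-1}Z_k\big\rangle\,dr,
\qquad Z_k=V_k\sigma^{1/2}x-y_jV_k\sigma^{1/2}.
\]
Here $L$ and $R$ denote left and right multiplication, and the $V_k$ are Kraus
operators of $\Phi_j$. The function $(Z,B)\mapsto\langle Z,B^{-1}Z\rangle$ is
jointly convex. Hence $Q[\varphi_t]$ is jointly convex, also for singular
arguments by continuity. It is invariant under simultaneous conjugation by
unitaries of $\N_\sigma$. So it does not increase under pinching by the $q_i$ and
$1-\sum_iq_i$. After pinching it is a sum of nonnegative terms, one for each
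block. Thus $\sum_iQ[\varphi_t](q_ixq_i,q_iyq_i)\le Q[\varphi_t](x,y)$.
\end{proof}

\begin{lemma}[Small Conditional Mass]\label{lem:sparse}
Let $v\ge15(1+b)$ and $1\le t\le v$. Let $x,y_j\in\M_\sigma$ be positive with
$x\le e^v$, and put $q=1(\E^*x\le e^{-v})$. Then
\[
\av{qx}\le\frac{12A}t\,Q[\varphi_t](x,y)+6e^{-v/2}\av{\supp x}.
\]
\end{lemma}

\begin{proof}
Let $m=\E^*x$. For $u\in\{v,v+1,\dots\}$ set
\[
q_u=1(e^{-u-1}<m\le e^{-u}),\quad x_u=q_uxq_u,\quad z_u=x_u+e^{-u}q_u,\quad
M_u=\av{x_u}=\av{q_um}.
\]
Then $\sum_uM_u=\av{qx}$, $\av{z_u}\le(1+e)M_u$ and $\E^*z_u\le2e^{-u}q_u$. Let
$p_u=q_u\,1(x_u\le e^{-u/2})$. We have
\[
D\big(z_u\sigma\|\E(z_u\sigma)\big)\ge\av{z_u\ln(1+e^ux_u)}-\av{z_u}\ln2
\ge\frac u2\big(M_u-\av{p_ux}\big)-\av{z_u}\ln2 .
\]
Apply \eqref{eq:weak} to $z_u\sigma$ and multiply by $2/u$. Since
$2(1+e)(b+\ln2)/u\le1/2$,
\[
\tfrac12M_u\le\frac{2A}u\,F(z_u\sigma)+\av{p_ux}.
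\]
Now $\|x^{1/2}p_ux^{1/2}\|=\|p_uxp_u\|\le e^{-u/2}$, so
$\av{p_ux}\le e^{-u/2}\av{\supp x}$. Sum over $u$, using Lemma
\ref{lem:compress} and $\sum_ue^{-u/2}\le3e^{-v/2}$.
\end{proof}

\begin{prop}\label{prop:commute}
Let $\lambda>0$. If a faithful density $\rho$ commutes with $\sigma=\E\rho$, then
\[
D(\rho\|\sigma)\le\big(720A+272(1+b)/\lambda\big)F(\rho).
\]
\end{prop}

\begin{proof}
Write $\rho=f\sigma$, so that $\E^*f=1$. Let $t_0=15(1+b)$, and define
\begin{equation}\label{eq:gt}
g_t(\xi)=\big(\min(\sqrt\xi,e^t)-e^{t/2}\big)_+^2\le\min(\xi,e^{2t}).
\end{equation}
For $t\ge t_0$, apply Lemma \ref{lem:sparse} with $v=t$, $x=e^{-t}g_t(f)$ and
$y_j=e^{-t}g_t(T_jf)$. Here $x\le e^t$ and $\E^*x\le e^{-t}$, so $q=1$. By
homogeneity,
\[
\av{g_t(f)}\le\frac{12A}t\,Q[\varphi_t]\big(g_t(f),g_t(Tf)\big)
+6e^{t/2}\av{1(f>e^t)} .
\]
Integrate over $t\ge t_0$. By \eqref{eq:Q}, $Q[\varphi](f,Tf)=F(\rho)$. Lemma
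\ref{lem:scalar}(b) therefore yields
\[
\int_{t_0}^\infty\av{g_t(f)}\,dt\le360AF(\rho)+12\av{\sqrt f\,1(f>e^{t_0})}
\le360AF(\rho)+\tfrac12h,
\]
where $h=\av{(\sqrt f-1)^2}$. By Lemma \ref{lem:scalar}(c),
\[
D(\rho\|\sigma)=\av{\varphi(f,1)}\le720AF(\rho)+(9t_0+1)h .
\]
Finally $9t_0+1\le136(1+b)$, and $h\le2F(\rho)/\lambda$ by Lemma \ref{lem:energy}.
\end{proof}

\subsection{General Densities}

Pinching $\rho$ by the exact eigenspaces of $\E\rho$ could destroy all of its
relative entropy. We first attach an auxiliary clock, so that exact pinching of
the joint system acts like the coarse pinching $\Pin_\theta$. This is a finite
analogue of the crossed product in Haagerup's reduction \cite{HJX}, which was
applied to entropy decay in \cite{GJLL}.

\begin{lemma}\label{lem:clock}
Let $\rho\in\M$ be a faithful density and $\sigma=\E\rho$. There are
$\theta\in\mathbb R$ and a faithful density $\hat\rho$ in some $\M\otimes\MM_n$
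such that $\hat\rho$ commutes with $\E\hat\rho$ and
\[
F(\hat\rho)\le F(\rho),\qquad
D(\Pin_\theta\rho\|\sigma)\le3D(\hat\rho\|\E\hat\rho).
\]
\end{lemma}

\begin{proof}
Write $\ln\sigma=\sum_{\ell\in\Lambda}\ell\,\Pi_\ell$. Let
$\Omega_k\subset[0,1)$ be the set of fractional parts of the numbers
$-(\ell_1+\dots+\ell_k)$ with $\ell_i\in\Lambda$. Since
$|\Omega_k|\le(k+1)^{|\Lambda|}$, some $k$ satisfies
$|\Omega_{k+1}|\le1.1|\Omega_k|$. Put $\Omega=\Omega_{k+1}$ and
$Z=\sum_{r\in\Omega}e^r\le3|\Omega_k|$. On $\mathbb C^\Omega$ define
\[
\omega=Z^{-1}\sum_re^r\ket r\bra r,\qquad
\ket\phi=Z^{-1/2}\sum_re^{r/2}\ket r .
\]
Let $\hat\rho$ be the pinching of $\rho\otimes\ket\phi\bra\phi$ by the
eigenspaces of $\hat\sigma=\sigma\otimes\omega$. This pinching is the long-time
average of conjugation by $\hat\sigma^{it}$. Hence $F(\hat\rho)\le F(\rho)$. The
pinching commutes with $\E$, and $\omega$ has simple spectrum, so
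$\E\hat\rho=\hat\sigma$.

The eigenspace of $\hat\sigma$ for the eigenvalue $e^s/Z$ is the range of the
partial isometry $U_s=\sum_{\ell:\,s-\ell\in\Omega}\Pi_\ell\otimes\ket{s-\ell}$.
With $P_s=U_s^*U_s$,
\[
U_s^*\hat\rho\,U_s=\frac{e^s}Z\,P_s\sigma^{-1/2}\rho\,\sigma^{-1/2}P_s,\qquad
U_s^*\hat\sigma U_s=\frac{e^s}Z\,P_s .
\]
In particular $\hat\rho$ is faithful. Suppose $s\in\theta+\mathbb Z$ with
$\theta\in\Omega_k$. Then the fractional part of $s-\ell$ lies in $\Omega$ for
every $\ell\in\Lambda$, so $P_s=1(s-1<\ln\sigma\le s)$. Conjugation by the
contraction $e^{-s/2}\sigma^{1/2}P_s$ maps the two blocks above to
$P_s\rho P_s/Z$ and $P_s\sigma/Z$. Conjugation by a contraction does not increase
$D$, since it is one branch of an instrument and $D\ge0$ on the other branch.
Summing over these $s$ gives
\[
D(\hat\rho\|\hat\sigma)\ge Z^{-1}\sum_{\theta\in\Omega_k}
D(\Pin_\theta\rho\|\sigma).
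\]
Choose $\theta$ with the smallest term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
The hypotheses persist when an auxiliary system is absorbed into $\M$. By
continuity, it suffices to consider a faithful density $\rho\in\M$. Let
$\sigma=\E\rho$. Combine Proposition \ref{prop:pinch} with Lemma \ref{lem:clock},
apply Proposition \ref{prop:commute} to $\hat\rho$, and use Lemma \ref{lem:J}:
\[
D(\rho\|\sigma)\le6\Big(720A+272\frac{1+b}\lambda\Big)F(\rho)
+64\Big(\frac{288}\lambda F(\rho)+\frac{D(\rho\|\sigma)}{900}\Big).
\]
Rearranging gives the upper bound. For commutative $\M$ without auxiliary
systems, Proposition \ref{prop:commute} applies directly, because its proof uses
\eqref{eq:weak} only on $\M$.

For the lower bound, expand the strong inequality at $\sigma+\epsilon X$ with
$X=X^*$ and $\E X=0$. By \eqref{eq:taylor},
\[
K_\sigma(X)\le\alpha\sum_jw_j\big(K_\sigma(X)-K_\sigma(\Phi_jX)\big).
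\]
Taking real and imaginary parts extends this to all $X\in\ker\E$. Choose a joint
eigenvector $X_0\in\ker\widetilde\E$ of $H$ and $\Delta$ with
$HX_0=\lambda X_0$. Then $X=X_0\sigma^{1/2}$ gives $1\le\alpha\lambda$.
\end{proof}

\begin{rem}\label{rem:old}
With $\Psi$ and $w_j$ as in Theorem \ref{thm:old}, suppose
$(1-\zeta)\E\le_{cp}\Psi\le_{cp}c'\E$ for some $\zeta<1$ and $c'\ge1$. The
iteration lemma of \cite{LaR} gives $F(\rho)\ge D(\rho\|\Psi\rho)$. The upper
order bound therefore gives \eqref{eq:weak} with $A=1$ and $b=\ln c'$. For an
orthogonal projection $e$ we have
$\|X-eX'\|_2^2\le\|X-eX\|_2^2+\|X-X'\|_2^2$. Iterating this gives
$\|X-\widetilde\Psi X\|_2^2\le\langle X,HX\rangle$. The lower order bound gives
$\|\widetilde\Psi X\|_2\le\zeta\|X\|_2$ on $\ker\widetilde\E$. Hence
$\lambda\ge(1-\zeta)^2$, and $\alpha=O((1+\ln c')/(1-\zeta)^2)$.
\end{rem}

\subsection{Defects below $\ln2$}

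The proof of Cheeger's inequality cuts a function at its median. We use a median
that takes values in the subalgebra.

\begin{proof}[Proof of Theorem \ref{thm:self}]
\emph{Step 1: an eigenvector that commutes with $\sigma$.}
Take $X_0=x_0\sigma^{1/2}$ as in the previous proof, with
$\sigma x_0\sigma^{-1}=e^\gamma x_0$. Replace $\M$ by $\M\otimes\MM_2$ and
$\sigma$ by $\sigma\otimes\operatorname{diag}(1,e^\gamma)/(1+e^\gamma)$. Then
\[
f=x_0\otimes\ket0\bra1+x_0^*\otimes\ket1\bra0
\]
is a nonzero self-adjoint element of $\M_\sigma$ with $\E^*f=0$. Since $H$
preserves adjoints, $H(f\sigma^{1/2})=\lambda f\sigma^{1/2}$. If $\M$ is
commutative, take a real eigenvector instead, with no auxiliary system.

\emph{Step 2: the median.}
Choose a self-adjoint $c\in\N_\sigma$ that minimizes $\av{|f-c|}$, and put
$g=f-c$. By the Hahn--Banach theorem, there is a self-adjoint contraction
$s\in\M_\sigma$ with $\E^*s=0$ and $\av{sg}=\av{|g|}$. The last equality forces
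$(1\mp s)g_\pm=0$. Thus $\supp g_\pm\le(1\pm s)/2$, and
\[
\E^*(\supp g_\pm)\le\tfrac12 .
\]
Also $\av{g^2}=\av{f^2}+\av{c^2}>0$ and $H(c\sigma^{1/2})=0$. Expanding $Q$ gives
\begin{equation}\label{eq:rayleigh}
Q[(\xi-\eta)^2](g,Tg)=\langle g\sigma^{1/2},H(g\sigma^{1/2})\rangle
=\lambda\av{f^2}\le\lambda\av{g^2}.
\end{equation}

\emph{Step 3: bounded elements with half support.}
Let $v=26\ln(e/\kappa)$. Then $v\ge26\ge15(1+b)$ and
$7(v+2)e^{-v/2}\le\kappa/8$. Let $x,y_j\in\M_\sigma$ be positive, with $x\le1$.
Suppose $P=\supp x$ satisfies $\E^*P\le1/2$, and put $B=Q[\varphi_1](x,y)$. We
claim that
\begin{equation}\label{eq:half}
\kappa\av x\le19vAB+\tfrac\kappa8\av P .
\end{equation}
Let $q=1(\E^*x\le e^{-v})$, $\mu=\av{qx}$ and
$z=q^\perp xq^\perp+e^{-2v}q^\perp$. Lemmas \ref{lem:compress} and
\ref{lem:sparse} with $t=1$ give
\[
F(z\sigma)\le6vB,\qquad\mu\le12AB+6e^{-v/2}\av P .
\]
We have $e^{-2v}\av{q^\perp}\le e^{-v}\av x\le e^{-v}\av P$ and
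$P^\perp q^\perp x^{1/2}=-P^\perp qx^{1/2}$. Therefore
\[
\av x-\mu\le\av z\le2\av P,\qquad\av{P^\perp z}\le\mu+e^{-v}\av P .
\]
Moreover $\av{P\,\E^*z}=\av{\E^*P\,\E^*z}\le\av z/2$. Now measure
$\{P,P^\perp\}$. Use $\varphi(\xi,\eta)\ge r\xi-(e^r-1)\eta$, with $r=\ln2$ for
the first outcome and $r=-v$ for the second. Data processing yields
\[
D\big(z\sigma\|\E(z\sigma)\big)\ge\av z\ln2-(v+1)\av{P^\perp z}
-\tfrac12e^{-v}\av z .
\]
Combining these bounds with \eqref{eq:weak} gives
\[
\kappa\av x\le6vAB+(v+2)\big(\mu+e^{-v}\av P\big)
\le(18v+24)AB+7(v+2)e^{-v/2}\av P,
\]
which proves \eqref{eq:half}.

\emph{Step 4: summing over levels.}
For $k\in\mathbb Z$ let $c_k(\xi)=\min((\xi-2^k)_+,2^k)$. These functions are
nondecreasing and sum to $\xi_+$. Hence
$\sum_k(c_k(\xi)-c_k(\eta))^2\le(\xi_+-\eta_+)^2$. If $2^l\le\xi\le2^{l+1}$, then
\[
\sum_kc_k(\xi)^2=4^l/3+(\xi-2^l)^2\ge\xi^2/4 .
\]
Apply \eqref{eq:half} to $x_k=4^{-k}c_k(g)^2$ and $y_j=4^{-k}c_k(T_jg)^2$,
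multiply by $4^k$, and sum. Since $\supp x_k\le x_{k-1}$, the support terms add up
to at most half of the left side. By \eqref{eq:hell} with $t=1$,
\[
\frac\kappa8\av{g_+^2}\le\frac\kappa2\sum_k\av{c_k(g)^2}
\le38vA\,Q[(\xi_+-\eta_+)^2](g,Tg).
\]
Add the same inequality for $-g$ and use \eqref{eq:rayleigh}. We get
$\kappa\le304vA\lambda$, which gives the bound on $1/\lambda$. Theorem
\ref{thm:gap} then gives the bound on $\alpha$.

\emph{Sharpness.}
Let $\E_1,\E_2$ be the pinchings in two distinct qubit bases, with unit weights,
and let $\E$ be completely depolarizing. A classical bit has nonnegative
conditional entropy, so $D(\E_1\rho\|\E\rho)\le\ln2$ with any auxiliary system.
By the chain rule, \eqref{eq:weak} holds with $(A,b)=(1,\ln2)$. A basis state has
$D(\rho\|\E\rho)=\ln2$, while $F(\rho)\to0$ as the bases approach each other. So
$\alpha\to\infty$, as observed in \cite{LaR}.

Next let $\Phi$ flip a classical bit with probability $p$, with weight one, and
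let $\E$ randomize the bit. Given any auxiliary system, the output has conditional
entropy at least the binary entropy $h_2(p)$. So \eqref{eq:weak} holds with $A=1$
and $\kappa=h_2(p)$. Here $\lambda=4p(1-p)$. Thus
$\alpha\ge1/(4p)\sim\ln(1/\kappa)/(4\kappa)$ as $p\to0$.
\end{proof}

\section{Applications}\label{sec:apps}

Throughout this section, $C$ is the universal constant in \eqref{eq:char}.

\subsection{Uncertainty Relations}

Theorem \ref{thm:self} turns continuity bounds into multiplicative inequalities.
Let $G(\epsilon)=(1+\epsilon)\ln(1+\epsilon)-\epsilon\ln\epsilon$.

\begin{cor}[Stability]\label{cor:stable}
Let $\E$ and $\E_j$ be unital conditional expectations on $\MM_d$ to algebras
$\N\subseteq\N_j$, with weights $w_j$ and optimal constant $\alpha<\infty$. Let
$U_j$ be unitaries that commute with $\N$ and satisfy
$\|U_j-1\|\le\epsilon_j\le1$. If
\[
\alpha\sum_jw_j\big(2\epsilon_j\ln d+G(\epsilon_j)\big)\le\tfrac12,
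\]
then the unital conditional expectations $\E_j'$ to $U_j\N_jU_j^*$ have optimal
constant at most $C\alpha$.
\end{cor}

\begin{proof}
The quantity $D(\rho\|\E_j\rho)$ is the relative entropy distance from $\rho$ to
the convex set of $\E_j$-invariant densities. With any auxiliary system it lies
in $[0,2\ln d]$. By \cite[Lemma 7]{Winter}, it changes by at most
$2\epsilon\ln d+G(\epsilon)$ between densities with
$\frac12\|\rho-\rho'\|_1\le\epsilon$. Now
$D(\rho\|\E'_j\rho)=D(\rho'\|\E_j\rho')$ for $\rho'=U_j^*\rho U_j$. So the new
family satisfies \eqref{eq:weak} with $(A,b)=(\alpha,1/2)$.
\end{proof}

\begin{exam}[Nearly Unbiased Bases]\label{ex:bases}
Take two mutually unbiased bases of $\mathbb C^d$. Their pinchings form a
commuting square, so $\alpha\le1$ for unit weights. Move the second basis by any
unitary $U$ with $\|U-1\|\le\epsilon=1/(20\ln d)$, and call the resulting
pinchings $\E_1,\E_2$. Corollary \ref{cor:stable} gives, for every quantum memory
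$B$,
\[
D(\rho\|\E_1\rho)+D(\rho\|\E_2\rho)\ge C^{-1}D\big(\rho\|(1/d)\otimes\rho^B\big).
\]

To compare with the earlier criteria, let $U$ rotate one vector of the second
basis by the angle $\epsilon$ toward a vector $\ket0$ of the first. Their overlap
is then at least $\epsilon/2$. After any $k$ pinchings, the state $\ket0$ is found
again with probability at least $(\epsilon/2)^{2(k+1)}$. Suppose a mixture $\Psi$
of products with mean length $\bar k$ satisfies $\Psi\le\sqrt d\,\E$. Jensen's
inequality then forces
\[
\bar k+1\ge\frac{\ln d}{4\ln(40\ln d)}.
\]
So even this weak order bound needs unbounded weights. The index bound has order
at least $\ln d$. Finally, $H\le2$, so a defective logarithmic Sobolev inequality
$D(\rho\|\E\rho)\le A\langle\sqrt\rho,H\sqrt\rho\rangle+b$ needs $2A+b\ge\ln d$.
\end{exam}

\subsection{Modified Logarithmic Sobolev Inequalities}

Let $\Phi^t=e^{-t\LL}$ be a semigroup of compatible channels, for example a
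GNS-symmetric semigroup with limit $\E$. Its entropy production at a faithful
density is $I(\rho)=-\frac d{dt}D(\Phi^t\rho\|\E\rho)|_{t=0}$. Let $\lambda_\LL$
be the least eigenvalue of $\widetilde\LL+\widetilde\LL^{\,*}$ on
$\ker\widetilde\E$. In the symmetric case this is twice the spectral gap.

\begin{cor}\label{cor:mlsi}
Let $A>0$ and $b\ge0$. Suppose $D(\rho\|\E\rho)\le AI(\rho)+b$ for all faithful
densities, with all auxiliary systems. If $\lambda_\LL>0$, then with all
auxiliary systems
\[
D(\Phi^t\rho\|\E\rho)\le e^{-t/\tau}D(\rho\|\E\rho),\qquad
\tau=5000A+22000\frac{1+b}{\lambda_\LL}.
\]
If $\kappa=\ln2-b>0$, then automatically
$1/\lambda_\LL\le8000A\kappa^{-1}\ln(e/\kappa)$. For commutative $\M$, auxiliary
systems may be omitted from both hypothesis and conclusion.
\end{cor}

\begin{proof}
Gr\"onwall's lemma gives
$D(\Phi^s\rho\|\E\rho)-b\le e^{-s/A}(D(\rho\|\E\rho)-b)$. So the single channel
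$\Phi^s$ with weight $1/s$ satisfies \eqref{eq:weak} with constants
$s/(1-e^{-s/A})$ and $b$. As $s\to0$, the first constant tends to $A$, the gap
tends to $\lambda_\LL$, and $F(\rho)\to I(\rho)$. The two theorems give
$D(\rho\|\E\rho)\le\tau I(\rho)$ and the bound on $\lambda_\LL$. Apply
Gr\"onwall's lemma again.
\end{proof}

For the logarithmic Sobolev inequality of a diffusion, a sufficiently small defect
is known to be removable. Erbar and Fathi \cite{EF} left open whether the discrete
modified inequality has such a self-tightening property. Corollary \ref{cor:mlsi}
shows that it does for finite Markov chains, for every additive defect below
$\ln2$.

\subsection{Primitive Families and Finite Graphs}

When $\N$ consists of the scalars, the cost of an auxiliary system can be bounded
by the spectrum of $H$.

\begin{cor}\label{cor:spectrum}
Let $\N=\mathbb C1$, and let $\alpha_0$ be the optimal strong constant of a
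compatible family without auxiliary systems. Suppose the eigenvalues of $H$ on
$\M$, with multiplicity, are $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. Then
\[
\alpha_0\le\alpha\le C\Big(\alpha_0+2\max_{k\ge1}\frac{\ln(k+1)}{\lambda_k}\Big).
\]
\end{cor}

\begin{proof}
Let $\sigma$ be the invariant density and $S$ the von Neumann entropy. A density
$\rho\in\M\otimes\MM_n$ with marginals $\rho_1,\rho_2$ satisfies
\[
D(\rho\|\E\rho)=D(\rho_1\|\sigma)+S(\rho_1)+S(\rho_2)-S(\rho).
\]
Averaging over unitaries of $\MM_n$ shows that $F(\rho_1)\le F(\rho)$. So the
first term is at most $\alpha_0F(\rho)$.

Regard $\sqrt\rho$ as a unit vector on four systems $1,1',2,2'$. Let $\nu$ be its
marginal on $11'$, which is supported on the Hilbert--Schmidt space of $\M$.
Strong subadditivity gives
\[
S(11')+S(12)\ge S(1)+S(11'2)=S(1)+S(2).
\]
So the mutual information is at most $S(\nu)$. This is the reflected entropy bound
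of Dutta and Faulkner \cite{DF}. Put $t=2\max_k\ln(k+1)/\lambda_k$. The Gibbs
variational principle and Lemma \ref{lem:energy} give
\[
S(\nu)\le t\langle\sqrt\rho,H\sqrt\rho\rangle+\ln\sum_ke^{-t\lambda_k}
\le tF(\rho)+\ln\frac{\pi^2}6 .
\]
Since $\ln(\pi^2/6)<1/2$, Theorem \ref{thm:self} applies with $A=\alpha_0+t$.
\end{proof}

The lower bound in Theorem \ref{thm:gap} used no auxiliary system, so
$\alpha_0\ge1/\lambda_1$. Hence $\alpha\le C(1+2/c)\alpha_0$ whenever
$\lambda_k\ge c\lambda_1\ln(k+1)$ for all $k$.

For a connected graph on $n$ vertices, take $\M=\mathbb C^n$, and let each edge
average the values at its endpoints. Then $H$ is half the graph Laplacian. By
Lemma \ref{lem:energy}, $\alpha_0$ is at most the inverse of the scalar
logarithmic Sobolev constant of $H$. For matrix-valued functions on a regular
graph, the bound of \cite{LaR} charges the whole factor $\ln n$ to one extreme
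eigenvalue. The spectral term above charges only $\ln(k+1)$ to the $k$th
eigenvalue. On the cycle, $\lambda_k\asymp k^2/n^2$ and $\alpha_0=O(n^2)$
\cite{DS}. So the general bound gives the optimal order $n^2$, which is obtained
by a separate argument in \cite{LaR}.

\section{Conclusions and Outlook}\label{sec:end}

In finite dimensions, complete quasi-factorization with a fixed defect below
$\ln2$ is equivalent to the strong form, up to a dimension-free factor. A larger
defect $b$ costs at most a multiple of $(1+b)/\lambda$.

We have not optimized the constants. In particular, we do not know whether the
factor in Theorem \ref{thm:self} can be made to tend to $1$ as $b\to0$. Our proof
uses covariance both for truncation and for the clock, so it leaves open the case
of general KMS-symmetric semigroups. It also leaves open infinite-dimensional
algebras, where the crossed product is a natural replacement for Lemma
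\ref{lem:clock}.

\appendix
\section{Scalar Calculations}

Substituting $s=e^{-r}$, and using \eqref{eq:taylor} for scalars, we have
\[
\varphi_t(\xi,\eta)=\int_{e^{-t}}^1\frac{(\xi-\eta)^2}{s\xi+\eta}\,ds,\qquad
\varphi(\xi,\eta)=\int_0^\infty\frac{(\xi-\eta)^2}{s\xi+\eta}\frac{ds}{(1+s)^2}.
\]
It follows that
\begin{equation}\label{eq:phiinf}
\varphi\le\varphi_\infty
=\frac{(\xi-\eta)^2}\xi\ln\Big(1+\frac\xi\eta\Big)\le2\varphi .
\end{equation}
The first inequality is \eqref{eq:DK}. The second is Chebyshev's integral
inequality for two decreasing functions on $[0,1]$. By Cauchy--Schwarz,
$(\sqrt\xi+\sqrt\eta)^2\le(1+e^{-r})(\xi+e^r\eta)$, so
\begin{equation}\label{eq:hell}
\varphi_t(\xi,\eta)\le(1+t)(\sqrt\xi-\sqrt\eta)^2 .
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $g_t$ be as in \eqref{eq:gt}.
\begin{enumerate}
\item[(a)] If $u\ge t\ge1$, $0\le\xi\le e^u$ and $\eta\ge0$, then
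$\varphi(\xi+e^{-u},\eta+e^{-u})\le\frac{3u}t\varphi_t(\xi,\eta)$.
\item[(b)] If $\xi,\eta>0$, then
$\int_1^\infty\varphi_t(g_t(\xi),g_t(\eta))\frac{dt}t\le30\varphi(\xi,\eta)$.
\item[(c)] If $t_0\ge15$ and $\xi>0$, then
$\varphi(\xi,1)\le2\int_{t_0}^\infty g_t(\xi)\,dt+9t_0(\sqrt\xi-1)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $\xi\ne\eta$. Since $e^{-u}\ge e^{-2u}\xi$, \eqref{eq:phiinf}
gives
\[
\varphi(\xi+e^{-u},\eta+e^{-u})
\le\int_0^1\frac{(\xi-\eta)^2}{(s+e^{-2u})\xi+\eta}\,ds
\le\frac{\varphi_{2u}(\xi,\eta)}{1-e^{-2u}}.
\]
The last step holds because the integrand decreases. The function
$t\mapsto\varphi_t$ is concave and vanishes at $0$, so
$\varphi_{2u}\le(2u/t)\varphi_t$. Finally $2/(1-e^{-2})<3$.

(b) Put $\delta=|\sqrt\xi-\sqrt\eta|$ and
$\delta_t=|\sqrt{g_t(\xi)}-\sqrt{g_t(\eta)}|$. Then $\delta_t$ is the length of
the part of $(e^{t/2},e^t)$ that lies between $\sqrt\xi$ and $\sqrt\eta$. For each
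$r$, the set $\{t:e^{t/2}<r<e^t\}$ has $dt/t$-measure at most $\ln2$. Hence
\[
\int_1^\infty\delta_t^2\,\frac{dt}t\le\delta\int_1^\infty\delta_t\,\frac{dt}t
\le\delta^2\ln2 .
\]
Write $k_t=\varphi_t(g_t(\xi),g_t(\eta))$. If $\xi\le\eta$, then
$k_t\le4\delta_t^2$, and the claim follows from $\delta^2\le\varphi(\xi,\eta)$.

Let $\xi>\eta$, and put $L=\ln(1+4\xi/\eta)$. For $t\ge\ln\xi$ we have $k_t=0$.
For $t\le\ln(\eta/4)$, either $\delta_t=0$ or $g_t(\eta)\ge\eta/4$. In both cases
$k_t\le4\delta_t^2L$, by the formula for $\varphi_\infty$. The remaining $t\ge1$
form an interval of length at most $L$, on which $k_t/t\le2\delta^2$ by
\eqref{eq:hell}. The integral is therefore at most $(4\ln2+2)\delta^2L$. Since
$L\le3\ln(1+\xi/\eta)$, \eqref{eq:phiinf} gives
$\delta^2L\le3\varphi_\infty(\xi,\eta)\le6\varphi(\xi,\eta)$.

(c) If $\xi\le e^{2t_0}$, then \eqref{eq:phiinf} gives
\[
\varphi(\xi,1)\le4(\sqrt\xi-1)^2\max\{1,\ln(1+\xi)\}\le9t_0(\sqrt\xi-1)^2 .
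\]
Otherwise, use $g_t(\xi)\ge\xi-2\sqrt\xi\,e^{t/2}$ for
$\frac12\ln\xi\le t\le\ln\xi$. This gives
$\int_{t_0}^\infty g_t(\xi)\,dt\ge\frac12\xi\ln\xi-4\xi$. In this range
$\varphi(\xi,1)\le\xi\ln\xi$ and $8\xi\le9(\sqrt\xi-1)^2$.
\end{proof}

\end{document}
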